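\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\title{The minimaxity threshold for a class of generalized Bayes estimators of regression coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Be}{\mathrm{Be}}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We study generalized Bayes estimators of regression coefficients when the scale is unknown and the shrinkage weight has prior density $\lambda^a(1-\lambda)^b$. Maruyama and Strawderman (2009) gave sufficient conditions for their minimaxity. For normal errors, in every dimension $p\ge3$ and for every sample size, we show that the estimator is minimax if and only if their bound on $a$ holds and $b$ is at least a critical value $b_*>-1$. We also give explicit conditions, strictly weaker than theirs, for minimaxity under all spherically symmetric errors with finite variance. In large models $1+b_*$ is exponentially small. We find the exponent, and show that it is unchanged if minimaxity is required for all such errors.
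\end{abstract}

\section{Introduction}
Consider the linear model $Y=H\beta+\epsilon$, where $H$ is a known $N\times p$ matrix of rank $p$. The error $\epsilon$ has density $\sigma^{-N}f(\epsilon'\epsilon/\sigma^2)$ with finite second moments, and $\sigma$ is unknown. An estimate $\tilde\beta$ incurs the loss $\|H(\tilde\beta-\beta)\|^2/\sigma^2$. We take $p\ge3$ and $n=N-p\ge1$.

An orthogonal transformation of $Y$ gives vectors $X\in R^p$ and $Z\in R^n$ with joint density
\begin{equation}\label{model}
\sigma^{-N}f\left(\{\|x-\theta\|^2+\|z\|^2\}/\sigma^2\right),
\end{equation}
and the problem becomes that of estimating $\theta$ under the loss $\|\delta-\theta\|^2/\sigma^2$. Least squares corresponds to $X$, which is minimax and has constant risk. Thus an estimator is minimax exactly when its risk $R$ nowhere exceeds that of $X$. In the normal case that risk is $p$. With $S=\|Z\|^2$ and $W=\|X\|^2/S$, write
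\[
\delta_\phi=\left\{1-\frac{\phi(W)}{W}\right\}X,\qquad c=\frac{2(p-2)}{n+2}.
\]

Our starting point is Maruyama and Strawderman (2009), referred to below as MS. They study the generalized Bayes estimators $\delta_\phi$ whose shrinkage weight $\lambda$ has prior density $\lambda^a(1-\lambda)^b$. Maruyama and Strawderman (2005) had treated $b\ge0$. MS reach a range of negative $b$, where $\phi$ need not be monotone. For a subfamily, Maruyama and Strawderman (2020) enlarged this range by combining the bounds of MS with a criterion of Kubokawa (2009). For known variance, negative $b$ is studied by Maruyama (1998) and by Maruyama and Matsuda (2023, 2024). All of these results are sufficient conditions.

Here we give a necessary and sufficient condition. Section 2 contains two general criteria for minimaxity, neither of which requires the unbiased estimate of the risk difference to be nonpositive. Section 3 treats normal errors. Its main result, Theorem \ref{main}, shows that the bound of MS on $a$ is necessary and that the minimax values of $b$ form a half-line $[b_*,\infty)$. When $a$ is at its upper bound we obtain $b_*$ in closed form. Otherwise $b_*$ is characterized through the risk function, and we have no closed form for it. Section 4 treats general spherically symmetric errors. It gives explicit conditions for minimaxity which improve those of MS, and it determines $\log(1+b_*)$ to first order in large models. For example, with the other hyperparameters fixed and $p,n\to\infty$ at any relative rate, the condition of MS requires $b\ge-1/4+o(1)$, whereas
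\[
\log\frac1{1+b_*}\sim\frac N2\log\left(1+\frac pN\right)-\frac p2\log2 .
\]

\section{Minimaxity}
Call $\phi$ \emph{regular} if it is continuously differentiable on $[0,\infty)$, $\phi(0)=0$, and $\phi(w)$ and $w\phi'(w)$ are bounded. Let $E^F$ denote integration with respect to \eqref{model} with $f$ replaced by $F(t)=\frac12\int_t^\infty f$. This is a finite measure, and $F=f$ in the normal case. For regular $\phi$,
\begin{gather}
R(\delta_\phi)-R(X)=E^F[\Delta_\phi(W)],\label{sure}\\
\Delta_\phi(w)=(n+2)\frac{\phi(w)}w\{\phi(w)-c\}-4\phi'(w)\{1+\phi(w)\};\notag
\end{gather}
see Kubokawa and Srivastava (2001) or the proof of Theorem 2.1 of MS.

The first theorem produces new minimax estimators from a given one, however the minimaxity of the latter arises.

\begin{thm}\label{compare}
Assume normal errors. Let $\phi$ be regular, let $\psi(w)=\phi(w)/w$ be positive and nonincreasing, and let $\delta_\phi$ be minimax. Suppose that $k:(0,\infty)\to(1,\infty)$ is nonincreasing and that $k(w)w$ is nondecreasing. Put $\tilde\psi(w)=\psi(k(w)w)$. Then the risk of $\{1-\tilde\psi(W)\}X$ is everywhere less than $p$.
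\end{thm}

The proof compares shrinkage functions with the one that is best when $\|\theta\|/\sigma$ is known. This device is familiar from problems with a bounded parameter; see Marchand and Perron (2001) and, for unknown scale, Kortbi and Marchand (2013).

\begin{proof}
Take $\sigma=1$. First let $k>1$ be constant and put $\phi_k(w)=\phi(kw)$, so that $\Delta_{\phi_k}(w)=k\Delta_\phi(kw)$. The law of $\sqrt kX$ is the mixture of $N_p(\vartheta,I_p)$ over $\vartheta\sim N_p(\sqrt k\theta,(k-1)I_p)$. Therefore
\[
E_\theta[\Delta_{\phi_k}(W)]=kE\left[E_\vartheta[\Delta_\phi(W)]\right]\le0,
\]
and $\delta_{\phi_k}$ is minimax. Since
\[
\{1-\psi(kW)\}X=k^{-1}\delta_{\phi_k}+(1-k^{-1})X,
\]
strict convexity of the loss proves the theorem for constant $k$.

For general $k$, fix $\theta$ and put $\nu=\|\theta\|^2/2$. Represent $\|X\|^2$ as $\chi^2_{p+2J}$, where $J$ is Poisson with mean $\nu$, and put $V=W/(1+W)$. For bounded $g$,
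\begin{equation}\label{poisson}
E[g(W)\theta'X]=E[2Jg(W)],\qquad E[g(W)\|X\|^2]=E[(N+2J)Vg(W)].
\end{equation}
The first identity follows by applying $\theta'\nabla_\theta=2\nu\,\partial/\partial\nu$ to $E[g(W)]$. The second holds because $V$ and $\|X\|^2+S$ are independent given $J$. Moreover $P(J=j\mid V=v)$ is proportional to $\pi_jv^j$, where $\pi_j=\nu^j\Gamma(N/2+j)/\{j!\,\Gamma(p/2+j)\}$. Completing the square, the risk of $\{1-g(W)\}X$ is
\begin{equation}\label{square}
E\left[\|X\|^2\{g(W)-\psi^*(W)\}^2\right]+\text{a term free of }g,
\end{equation}
where, with $v=w/(1+w)$,
\[
1-\psi^*(w)=\frac{\sum_j j\pi_jv^{j-1}}{\sum_j(N/2+j)\pi_jv^j}
=\frac{\sum_j\frac{\nu}{p/2+j}(N/2+j)\pi_jv^j}{\sum_j(N/2+j)\pi_jv^j}.
\]
The first expression gives $\psi^*(\infty)>0$. The second is the mean of a nonincreasing sequence under weights with monotone likelihood ratio in $v$. Hence $\psi^*$ is nondecreasing.

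The function $\tilde\psi$ is nonincreasing and tends to $0$. So there is $w_0\in[0,\infty)$ such that $\tilde\psi\ge\psi^*$ on $(0,w_0)$ and $\tilde\psi\le\psi^*$ on $(w_0,\infty)$. If $w_0=0$, then $0<\tilde\psi\le\psi^*$, and \eqref{square} is strictly smaller for $g=\tilde\psi$ than for $g=0$. If $w_0>0$, put $k_0=k(w_0)$. Then
\[
\psi^*(w)\le\tilde\psi(w)\le\psi(k_0w)\quad\text{for }w<w_0,
\]
and both inequalities are reversed for $w>w_0$. By \eqref{square}, the risk at $\theta$ is at most that of $\{1-\psi(k_0W)\}X$, which is less than $p$.
\end{proof}

The second theorem holds for every $f$. It replaces the usual condition $\Delta_\phi\le0$ by an averaged one.

\begin{thm}\label{average}
Let $Q$ be distributed as the ratio $\chi^2_{p-1}/\chi^2_n$ of independent chi-square variables. If $\phi$ is regular and
\[
E[\Delta_\phi(s+(1+s)Q)]\le0\quad\text{for all }s\ge0,
\]
then $\delta_\phi$ is minimax for every $f$.
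\end{thm}

\begin{proof}
Rotate so that $\theta$ lies on the first axis. Put $T=X_2^2+\dots+X_p^2$ and $U=X_1^2/(T+S)$. Then $W=U+(1+U)T/S$. Normalize $E^F$ to be a probability measure. Under it, the direction of $(X_2,\dots,X_p,Z')$ is uniform and independent of $(X_1,T+S)$. Hence $T/S$ has the law of $Q$ and is independent of $U$. Now condition on $U$ in \eqref{sure}.
\end{proof}

\section{The class of generalized Bayes minimax estimators in the normal case}
In this section the errors are normal unless stated otherwise. With $\eta=\sigma^{-2}$, the prior is
\begin{equation}\label{prior}
\theta\mid\eta,\lambda\sim N_p\left(0,\frac{1-\lambda}{\eta\lambda}I_p\right),\qquad \eta\sim\eta^e,\qquad\lambda\sim\lambda^a(1-\lambda)^b.
\end{equation}
Put
\[
A=p/2+a+1,\qquad B=b+1,\qquad C=n/2+e-a,\qquad M=A+C.
\]
We assume throughout that $A>0$, $B>0$ and $M>-1$. The generalized Bayes estimator then exists. It is $\delta_b=\{1-\psi_b(W)\}X$, where $\psi_b(w)$ is the mean of the density proportional to
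\begin{equation}\label{post}
\lambda^{A-1}(1-\lambda)^b(1+w\lambda)^{-M-1},\qquad0<\lambda<1
\end{equation}
(MS, Section 3). Write $\phi_b(w)=w\psi_b(w)$ and $\Delta_b=\Delta_{\phi_b}$. The subscript is dropped when $b$ is fixed. For $C>0$ put
\[
\alpha=A/C,\qquad b_0=\min(0,C-1).
\]
In this notation, Corollary 3.1 and Theorem 3.2 of MS give the following.

\begin{thm}[Maruyama and Strawderman (2009)]\label{old}
Let $C>0$.
\begin{enumerate}[(i)]
\item $\phi_b(w)\to\alpha$ as $w\to\infty$. The function $\phi_b$ is increasing if $b\ge b_0$, and is not monotone if $b<b_0$.
\item $\delta_b$ is minimax, for every $f$, if $\alpha\le c$ and either $b\ge b_0$ or
\begin{equation}\label{oldb}
b\ge-\frac{(n+2)(c-\alpha)}{(2p+4A)(1+\alpha)}.
\end{equation}
\end{enumerate}
\end{thm}

Condition \eqref{oldb} comes from separate bounds on $\phi$ and $w\phi'/\phi$, obtained through hypergeometric functions. We work instead with a first order differential equation for $\phi$. A dot denotes $w\,d/dw$, and $v=w/(1+w)$.

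\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item $\psi_b(0)=A/(A+B)$ and $\psi_b'<0$. For fixed $w$, $\psi_b(w)$ is continuous and strictly decreasing in $b$.
\item We have
\begin{gather}
-\dot\psi=(M+1)v\psi(1-\psi)+(1-v+v\psi)\{B\psi-A(1-\psi)\},\label{ode1}\\
(1+w)\dot\phi=(w-\phi)(A-C\phi)-b\phi(1+\phi).\label{ode2}
\end{gather}
\item If $C\le0$, then $\phi(w)\to\infty$ as $w\to\infty$.
\item If $C>0$, then $\phi_b$ is regular. Uniformly for $b$ in compact subsets of $(-1,\infty)$, $\Delta_b$ is bounded and $w\Delta_b(w)\to(n+2)\alpha(\alpha-c)$ as $w\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expectations in this proof refer to \eqref{post}. This density has strictly decreasing likelihood ratio in each of $b$ and, when $w>0$, $M$. With $\tau=w\lambda/(1+w\lambda)$ we have $\lambda\tau=\lambda-\tau/w$, and so for $w>0$
\[
-\dot\psi=(M+1)\mathrm{Cov}(\lambda,\tau)=(M+1)\{\psi-(\psi+1/w)E\tau\}>0 .
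\]
Part (i) follows.

The function $\lambda^A(1-\lambda)^B(1+w\lambda)^{-M-1}$ vanishes at $0$ and $1$, even if $b<0$. Integrating its derivative gives
\[
A(1-\psi)-B\psi=(M+1)E[\tau(1-\lambda)]=(M+1)(E\tau/v-\psi).
\]
Eliminating $E\tau$ gives \eqref{ode1}. Substituting $\dot\phi=\phi+w\dot\psi$ gives \eqref{ode2}.

If $C\le0$, raise $M$ to $A+C'$ with $C'>0$. This decreases $\phi$, so $\liminf\phi\ge A/C'$ by Theorem \ref{old}(i). Letting $C'\downarrow0$ gives (iii).

If $C>0$, monotonicity in $b$ shows that, locally uniformly in $b$, $\phi_b$ is bounded and tends to $\alpha$. By \eqref{ode2}, with the same uniformity, $\phi_b'$ and $\dot\phi_b$ are bounded and $\dot\phi_b\to0$. This gives (iv).
\end{proof}

Put $\rho=\psi/(1-\psi)$. By Lemma \ref{basic}(i), $\rho$ decreases from $\rho(0)=A/B$.

\begin{lemma}\label{odds}
If $B\le C$, then $(1+w)\rho(w)$ is nonincreasing. In particular $\phi<A/B$.
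\end{lemma}

\begin{proof}
The substitution $x=(1+w)\lambda/(1-\lambda)$ shows that $(1+w)\rho(w)$ is the mean of the density on $(0,\infty)$ proportional to
\[
x^{A-1}(1+x)^{-M-1}(1+w+x)^{C-B}.
\]
This density has nonincreasing likelihood ratio in $w$. Finally $\phi<(1+w)\rho\le\rho(0)$.
\end{proof}

The next lemma shows that an increase in $b$ is a transformation of the kind allowed in Theorem \ref{compare}.

\begin{lemma}\label{flatten}
Let $-1<b_1\le C-1$ and $b_2>b_1$. Then $\psi_{b_2}(w)=\psi_{b_1}(k(w)w)$ for $w>0$, where $k>1$, $k$ is decreasing and $k(w)w$ is increasing.
\end{lemma}

\begin{proof}
Both functions decrease strictly to $0$, and $\psi_{b_2}<\psi_{b_1}$. So $k$ is well defined, $k>1$, and $k(w)w$ is increasing. It remains to show that $k$ is decreasing.

For any $b$, let $h=-\dot\rho/\rho=-\dot\psi/\{\psi(1-\psi)\}>0$. By \eqref{ode1},
\begin{equation}\label{h}
B\rho+C+1-h=(1-v)(M+1-B+A/\rho),
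\end{equation}
and this quantity is positive because $\rho<A/B$. Differentiate, using $\dot v=v(1-v)$, and apply \eqref{h} again:
\begin{equation}\label{hdot}
\dot h=-B\rho h+v(B\rho+C+1-h)-(1-v)Ah/\rho.
\end{equation}

We compare $b_1$ and $b_2$ at equal values of $\rho$. Put $B_i=b_i+1$. For $t>t_0=\log(B_2/A)$, let $w_i(t)$ be the point where the function $\rho$ belonging to $b_i$ equals $\exp(-t)$. Let $v_i$, $h_i$, $\dot h_i$ be the corresponding values at that point. Then $v_1>v_2$, and
\[
\frac{d\log w_i}{dt}=\frac1{h_i},\qquad\frac{dh_i}{dt}=\frac{\dot h_i}{h_i}.
\]
As $t\downarrow t_0$ we have $w_2\to0$ and $h_2\to0$, while $h_1$ has a positive limit. Thus $h_1>h_2$ near $t_0$. At any $t$ where $h_1=h_2=h$, \eqref{hdot} gives
\[
\dot h_1-\dot h_2=(B_2-B_1)\rho(h-v_1)+(v_1-v_2)\left(B_2\rho+C+1-h+\frac{Ah}\rho\right).
\]
Lemma \ref{odds} for $b_1$ says that $h\ge v_1$. The last factor is positive by \eqref{h} for $b_2$. Hence $h_1-h_2$ has a positive derivative at each of its zeros, so it has no first zero. Therefore $h_1>h_2$ for all $t>t_0$. It follows that $k(w_2)=w_1/w_2$ decreases in $t$, while $w_2$ increases from $0$ to $\infty$.
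\end{proof}

We turn to bounds on $\phi$ and on $\zeta=-w\phi'/\phi$. Define
\begin{gather*}
G(x)=x-\log(1+x),\\
I(t)=\int_\alpha^t\frac{C-A/s}{1+s}\,ds=M\log\frac{1+t}{1+\alpha}-A\log\frac t\alpha .
\end{gather*}
The function $G$ is convex on $(-1,\infty)$ with minimum $G(0)=0$, and $I$ is strictly increasing on $[\alpha,\infty)$.

\begin{lemma}\label{bounds}
Let $C>0$ and $-1<b<0$.
\begin{enumerate}[(i)]
\item $\zeta<0$ wherever $\phi\le\alpha$. The set $\{\phi\ge\alpha\}$ is either empty or an interval $[w_\alpha,\infty)$. In the second case $\phi$ increases to a maximum $\kappa>\alpha$ and then decreases to $\alpha$.
\item On $\{\phi\ge\alpha\}$ we have $b<\zeta<C-A/\phi$ and
\begin{equation}\label{energy}
I(\phi)+G(\zeta)\le G(b).
\end{equation}
\item For all $w>0$, $\phi/(1+\phi)\le A/(MB)$ and $\zeta\le-b/B$.
\item If $C>1$, then $w(\phi-\alpha)\le\kappa\{2+(C+1)\kappa\}/(C-1)$ on $\{\phi\ge\alpha\}$.
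\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=C-A/\phi$ and $u=(w-\phi)/(1+w)\in(0,1)$. Then $1-u=(1+\phi)/(1+w)$ and $\phi+u=v(1+\phi)$. Equation \eqref{ode2} reads
\begin{equation}\label{zeta}
\zeta=uD+(1-u)b.
\end{equation}
We have $\dot D=-A\zeta/\phi$, $\dot u=(1-u)\{v+\zeta\phi/(1+\phi)\}$ and $(1-u)(D-b)=D-\zeta$. Hence
\begin{equation}\label{zetadot}
(1+\phi)\dot\zeta=(D-\zeta)\{\phi(1+\zeta)+u\}-\zeta uA(1+\phi)/\phi.
\end{equation}
By \eqref{zeta}, $\zeta<0$ when $D\le0$, so $\phi$ can cross $\alpha$ only upwards. At a zero of $\zeta$ we have $D>0$, and then $\dot\zeta>0$ by \eqref{zetadot}. So $\zeta$ has at most one zero. Since $\phi\to\alpha$, part (i) follows.

On $[w_\alpha,\infty)$ we have $D\ge0$, so $b<\zeta<D$ by \eqref{zeta}. For $t\ge\alpha$ let
\[
\tilde I(t)=\int_\alpha^t\frac{C-A/s}{1+s}\left\{s-\frac b{C-A/s-b}\right\}\frac{ds}s\ \ge\ I(t),
\]
and put $\Lambda=\tilde I(\phi)+G(\zeta)$. Then
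\[
\dot\Lambda=\frac\zeta{(1+\zeta)(1+\phi)}\left\{(1+\phi)\dot\zeta-(1+\zeta)D\phi+\frac{(1+\zeta)bD}{D-b}\right\}.
\]
Since $u=(\zeta-b)/(D-b)$,
\[
Du+\frac{(1+\zeta)bD}{D-b}=\frac{BD\zeta}{D-b}.
\]
Inserting \eqref{zetadot} therefore gives
\[
\dot\Lambda=-\frac{\zeta^2}{(1+\zeta)(1+\phi)}\left\{\phi(1+\zeta)+u+\frac{uA(1+\phi)}\phi-\frac{BD}{D-b}\right\}.
\]
Because $1+\zeta>B$, $B<1$ and $\rho<A/B$,
\[
\phi(1+\zeta)+u\ge Bv(1+\phi),\qquad\frac{uA}\phi=\frac{(1-v)A}\rho\ge(1-v)B.
\]
So the expression in braces is at least $B(1+\phi)-B>0$, and $\Lambda$ is nonincreasing. At $w_\alpha$ we have $b<\zeta<0$, and hence $\Lambda=G(\zeta)<G(b)$. This proves (ii).

Part (iii) is clear if $\phi<\alpha$ everywhere, since $\alpha/(1+\alpha)=A/M$. Otherwise, at the maximum of $\phi$, \eqref{ode2} gives
\[
\frac{M\kappa}{1+\kappa}-A=\frac{C\kappa-A}{1+\kappa}=-b\rho\le-\frac{bA}B,
\]
which is the first bound. The second follows from \eqref{energy}, because $G(-b/B)-G(b)=1/B-B+2\log B\ge0$ for $0<B<1$.

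For (iv), put $y=w(\phi-\alpha)$. On $[w_\alpha,\infty)$, \eqref{ode2} gives
\begin{align*}
(1+w)y'&=-(C-1)y+(1+C\phi)(\phi-\alpha)-b\phi(1+\phi)\\
&\le-(C-1)y+\kappa\{2+(C+1)\kappa\}.
\end{align*}
Since $y(w_\alpha)=0$, the bound follows.
\end{proof}

Note: The first bound in (iii) is that of MS, Corollary 3.1(iv). Their bound on the slope is $\zeta\le-(A+1)b/B$. Part (iii) removes the factor $A+1=p/2+a+2$.

The last lemma is a necessary condition.

\begin{lemma}\label{necessary}
Let $C>0$ and let $\delta_b$ be minimax. For $\mu>0$ let $W^+$ be the ratio $\chi^2_{p+2}(\mu^2)/\chi^2_n$ of independent chi-square variables, where $\mu^2$ is the noncentrality. Then, for all $t>0$,
\begin{equation}\label{nec}
B\,\Be(A,C+1)\frac{(1+t)^{M+1}}{t^A}\ge\frac12\left(1-\frac p{\mu^2}\right)-P(W^+>t),
\end{equation}
where $\Be$ is the beta function.
\end{lemma}

\begin{proof}
Put $\gamma=1-\psi$. By \eqref{ode1},
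\[
\dot\gamma=B\psi(1-v\gamma)+\{(M+1)v-A-(C+1)v\gamma\}\gamma\le B+\{(M+1)v-A\}\gamma .
\]
Thus the derivative of $w^A(1+w)^{-M-1}\gamma(w)$ is at most $Bw^{A-1}(1+w)^{-M-1}$. Integration shows that $\gamma(t)$ is at most the left side of \eqref{nec}. Take $\sigma=1$ and $\|\theta\|=\mu$. By \eqref{poisson}, $E[\gamma(W)\theta'X]=\mu^2E[\gamma(W^+)]$. Since $\gamma$ is increasing and lies in $(0,1)$,
\[
p\ge E\|\gamma(W)X-\theta\|^2\ge\mu^2\{1-2E[\gamma(W^+)]\}\ge\mu^2\{1-2\gamma(t)-2P(W^+>t)\}.\qedhere
\]
\end{proof}

We can now state the main theorem. It holds for all $p\ge3$ and $n\ge1$.

\begin{thm}\label{main}
Assume normal errors.
\begin{enumerate}[(i)]
\item If $A>cC$, that is, if
\[
a>\frac{c(n/2+e)-p/2-1}{1+c},
\]
then $\delta_b$ is not minimax for any $b>-1$.
\item If $A\le cC$, there is a number $b_*=b_*(p,n,a,e)\in(-1,b_0]$ such that
\[
\delta_b\text{ is minimax if and only if }b\ge b_*.
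\]
For $b>b_*$ the risk is everywhere less than $p$.
\item If $A=cC$, then $b_*=b_0=\min(0,n/2+e-a-1)$.
\item If $A<cC$, then $b_*<b_0$. Moreover, $b_*$ is the only $b$ for which the risk of $\delta_b$ attains a maximum equal to $p$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\sigma=1$ and put $\mu=\|\theta\|$. We use the following fact three times.
\begin{quote}
($*$) Let $\Delta$ be bounded, and let $\Delta(w)\ge q w^{-r}$ for $w\ge w_1$, where $q,r,w_1>0$. Then $E[\Delta(W)]>0$ once $\mu$ exceeds a bound depending only on $p$, $n$, $q$, $r$, $w_1$ and a bound for $|\Delta|$.
\end{quote}
Indeed, $P(W<w_1)\le P(\|X\|<\mu/2)+P(S>\mu^2/(4w_1))$ decays exponentially in $\mu^2$, while $P(\mu^2\le W\le2\mu^2)$ has a positive limit.

We begin with (i). If $C>0$, then $\alpha>c$, and the claim follows from \eqref{sure}, Lemma \ref{basic}(iv) and ($*$). Let $C\le0$. By \eqref{ode1}, $\dot\psi$ is bounded, and the divergence in $x$ of $\psi(\|x\|^2/S)x$ is $p\psi+2\dot\psi\le p\psi$. Stein's identity, applied conditionally on $S$, gives
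\[
R(\delta_b)-p\ge E[\psi^2\|X\|^2-2p\psi]=E\left[\frac{\{S\phi(W)-p\}^2}{\|X\|^2}\right]-p^2E\left[\frac1{\|X\|^2}\right].
\]
Multiply by $\mu^2$ and let $\mu\to\infty$. The first term tends to infinity by Lemma \ref{basic}(iii) and Fatou's lemma. The second stays bounded, since
\[
\mu^2E\|X\|^{-2}=\mu^2E[(p-2+2J)^{-1}]\le\mu^2E[(1+J)^{-1}]\le2.
\]
This proves (i).

For (ii), consider the set of $b$ for which $\delta_b$ is minimax. It contains $b_0$ by Theorem \ref{old}. It is bounded away from $-1$, by Lemma \ref{necessary} with $\mu^2=2p$ and $t$ large. It is closed, because $0<\psi_b<1$ and dominated convergence make the risk jointly continuous in $(b,\theta)$. So it has a least element $b_*$, and $-1<b_*\le b_0\le C-1$. For $b>b_*$, apply Lemma \ref{flatten} with $b_1=b_*$ and $b_2=b$, and then Theorem \ref{compare} with $\phi=\phi_{b_*}$. The risk of $\delta_b$ is everywhere less than $p$, and (ii) follows.

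For (iii), let $\alpha=c$ and $b<b_0$. By Theorem \ref{old}(i), $\phi$ is not monotone. By Lemma \ref{bounds}(i), $\phi>\alpha$ and $\phi'<0$ for all large $w$. There \eqref{ode2} gives $\dot\phi\ge-C(\phi-\alpha)$, so that $\phi-\alpha\ge qw^{-C}$ for some $q>0$. Hence $\Delta_b(w)\ge(n+2)\alpha qw^{-C-1}$ for large $w$. By ($*$), $\delta_b$ is not minimax.

For (iv), let $\alpha<c$ and $b<b_0$. We have
\[
\Delta_b=\psi\{(n+2)(\phi-c)+4(1+\phi)\zeta\}.
\]
As $b\uparrow b_0$, $\sup\phi\to\alpha$ and $\sup\max(\zeta,0)\to0$. For $C\ge1$ this follows from Lemma \ref{bounds}(iii). For $C<1$, Lemmas \ref{odds} and \ref{bounds}(i),(ii) give $\phi<A/B$ and $\zeta<C-B$, and $B\uparrow C$. So $\Delta_b\le0$ for $b$ close to $b_0$, and $b_*<b_0$.

Finally, take $b_j<b_*$ with $b_j\to b_*$, and $\theta_j$ at which the risk of $\delta_{b_j}$ exceeds $p$. By Lemma \ref{basic}(iv) and ($*$) applied to $-\Delta_{b_j}$, the $\theta_j$ are bounded. At any of their limit points the risk of $\delta_{b_*}$ is at least $p$, and hence equals $p$. By (ii), no other $b$ has a risk which attains a maximum equal to $p$.
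\end{proof}

Note: Conditioning on the mixing variable shows that $\delta_b$ with $b\ge b_*$ is also minimax for every scale mixture of normal distributions with finite variance, such as the multivariate $t$ with more than two degrees of freedom.

\section{Minimax generalized Bayes estimators under spherically symmetric errors}
We now give explicit conditions under which $\delta_b$ is minimax for every $f$. Each of them is in particular an upper bound for $b_*$. Put
\[
\xi(t)=\frac{(n+2)(c-t)}{4(1+t)}=\frac{p-2}2-\frac{2p+n-2}4\cdot\frac t{1+t},\qquad m=\frac{pn}{p+n}.
\]

\begin{thm}\label{explicit}
Let $A<cC$ and $-1<b<0$. Then $\delta_b$ is minimax for every $f$ under any one of the following conditions.
\begin{enumerate}[(i)]
\item $\displaystyle b\ge-\frac{(n+2)(c-\alpha)}{2p(1+\alpha)}$.
\item $\displaystyle G(b)\le\min_{\alpha\le t\le c}\{I(t)+G(\xi(t))\}$.
\item $e\ge-n/4-3/2$ and $\displaystyle G(b)\le(\omega+1)\,G\left(\frac{\xi(\alpha)}{\omega+1}\right)$, where $\omega=AC/M$.
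\end{enumerate}
\end{thm}

\begin{proof}
Since $\Delta_b=4\psi(1+\phi)\{\zeta-\xi(\phi)\}$, it is enough to show that $\zeta\le\xi(\phi)$. Where $\phi\le\alpha$ we have $\zeta<0<\xi(\phi)$. So suppose $\phi>\alpha$.

Condition (i) says that $4\xi(\alpha)+2pb\ge0$. By Lemma \ref{bounds}(iii),
\[
4B\xi(\phi)\ge2(p-2)B-(2p+n-2)\frac AM=4\xi(\alpha)+2(p-2)b\ge-4b\ge4B\zeta .
\]

Under (ii), the choice $t=c$ and \eqref{energy} give $I(\phi)\le G(b)\le I(c)$. Hence $\phi\le c$ and $\xi(\phi)\ge0$. The choice $t=\phi$ now gives $G(\zeta)\le G(b)-I(\phi)\le G(\xi(\phi))$, so $\zeta\le\xi(\phi)$.

It remains to show that (iii) implies (ii). For $\alpha\le t\le c$ put $z=Mt/(1+t)-A\ge0$. The function $G(x)/x^2=\int_0^1s(1+sx)^{-1}ds$ is decreasing, and $1/\omega=1/A+1/C$. Therefore
\[
I(t)=AG(z/A)+CG(-z/C)\ge\omega G(z/\omega).
\]
The condition on $e$ is equivalent to $2p+n-2\le4M$, so $z+\xi(t)\ge\xi(\alpha)$. By convexity of $G$,
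\[
I(t)+G(\xi(t))\ge(\omega+1)G\left(\frac{z+\xi(t)}{\omega+1}\right)\ge(\omega+1)G\left(\frac{\xi(\alpha)}{\omega+1}\right).\qedhere
\]
\end{proof}

Note: Condition (i) is \eqref{oldb} with $2p+4A$ replaced by $2p$, so it is strictly weaker for all $p$, $n$, $a$ and $e$ with $A<cC$. The criterion of Kubokawa (2009) takes as input upper bounds for $\phi$ and $\zeta$, and Maruyama and Strawderman (2020) supply it with those of MS. Lemma \ref{bounds}(iii) keeps the first of these bounds and divides the second by $A+1$, so it sharpens that argument as well.

The choice $a=b=-1/2$ is the half-Cauchy prior recommended by Polson and Scott (2012). It never satisfies \eqref{oldb}, whose right side exceeds $-(p-2)/(2p+1)$ in this case. For known variance and normal errors, Maruyama and Matsuda (2024) proved minimaxity when $p\ge7$. For unknown scale we obtain the following.

\begin{corollary}
Let $a=b=-1/2$, $e=-1$ and $m\ge13$. Then $\delta_b$ is minimax for every $f$. Under normal errors it is also admissible.
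\end{corollary}

\begin{proof}
Here $\xi(\alpha)=(pn-4p-5n+2)/(4N)\ge(m-5)/4>0$, so $\alpha<c$. Also $\omega=(p+1)(n-1)/(2N)\le(m+1)/2$. For positive $x$ and $y$, $xG(y/x)$ decreases in $x$ and increases in $y$. So the right side of condition (iii) is at least
\[
\frac{m+3}2\,G\left(\frac{m-5}{2(m+3)}\right)\ge8G(1/4)>0.21>G(-1/2).
\]
Maruyama and Strawderman (2021) proved that $\delta_b$ is admissible under normal errors when $e=-1$, $-1<a<n/2$ and $b>-1$.
\end{proof}

The next theorem locates $b_*$ in large models, with no restriction on the ratio $p/n$. Its sufficient condition rests on Theorem \ref{average}.

\begin{thm}\label{rate}
For each $\varepsilon>0$ there are constants $K$ and $m_0$ with the following property. Suppose that $m\ge m_0$, $C\le n/\varepsilon$ and $\varepsilon p\le A\le cC$.
\begin{enumerate}[(i)]
\item If $\log(1/B)\le I(c)-K\sqrt m$, then $\delta_b$ is minimax for every $f$.
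\item If $\log(1/B)>I(c)+K\sqrt{m\log m}$, then $\delta_b$ is not minimax for normal errors.
\end{enumerate}
In particular,
\[
1+b_*=\left(\frac c\alpha\right)^A\left(\frac{1+\alpha}{1+c}\right)^M\exp\left\{O\left(\sqrt{m\log m}\right)\right\}.
\]
\end{thm}

\begin{proof}
The constants implied by $\lesssim$ and $\asymp$, and the positive constants $K_i$, depend only on $\varepsilon$. We have $\min(p,n)/2\le m\le\min(p,n)$. The assumptions give
\[
A\asymp p,\qquad C\asymp n,\qquad\alpha\asymp c\asymp p/n,\qquad1+c\asymp p/m,
\]
and hence
\begin{equation}\label{slope}
0\le tI'(t)\le Ct/(1+t)\lesssim m\qquad(\alpha\le t\le2c).
\end{equation}

In (i), the case $b\ge0$ is covered by Theorem \ref{old}. If $b<0$ and $\phi<\alpha$ everywhere, then $\Delta_b\le0$ by Lemma \ref{bounds}(i). So assume that $b<0$ and that $\phi$ has a maximum $\kappa>\alpha$. By \eqref{energy},
\[
I(\kappa)\le G(b)\le\log(1/B)\le I(c)-K\sqrt m .
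\]
Thus $\kappa<c$, and \eqref{slope} gives $c-\kappa\gtrsim Kc/\sqrt m$. Write $\phi'_-=\max(-\phi',0)$. Then
\begin{equation}\label{split}
\Delta_b\le-(n+2)(c-\kappa)\psi+4(1+c)\phi'_-\le-\frac{K_1Kp}{\sqrt m}\,\psi+\frac{K_2p}m\,\phi'_- .
\end{equation}
Fix $s\ge0$ and put $W_s=s+(1+s)Q$. We bound the expectations of $\psi(W_s)$ and $\phi'_-(W_s)$.

Since $\dot\phi<\phi$ and $b<0$, \eqref{ode2} gives $(1+w)\phi>Aw-A\phi-Cw\phi$. Hence
\[
\psi(w)>\frac A{A+1+(C+1)w}\gtrsim\frac c{c+w}.
\]
As $EQ=(p-1)/(n-2)\lesssim c$, Jensen's inequality gives
\begin{equation}\label{gain}
E[\psi(W_s)]\gtrsim\frac c{(1+s)(c+s)}.
\end{equation}

Let $g_j$ be the $\chi^2_j$ density, so that $\sup g_j\lesssim j^{-1/2}$ for $j\ge2$. With $T_1\sim\chi^2_{p-1}$ and $T_2\sim\chi^2_n$, the density of $Q$ at $x$ can be written in two ways:
\[
E[T_2\,g_{p-1}(xT_2)]=n(n+2)E[T_1^{-1}g_{n+4}(T_1/x)].
\]
It is therefore $\lesssim\min(n/\sqrt p,\,n^{3/2}/p)\asymp\sqrt m/c$. So the density of $W_s$ vanishes below $s$ and is $\lesssim\sqrt m/\{c(1+s)\}$. By Lemma \ref{bounds}(i) and (iv),
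\[
\int_s^\infty\phi'_-(w)\,dw=\sup_{w\ge s}\{\phi(w)-\alpha\}\lesssim\min(c,c^2/s)\lesssim\frac{c^2}{c+s}.
\]
Consequently
\begin{equation}\label{cost}
E[\phi'_-(W_s)]\lesssim\frac{c\sqrt m}{(1+s)(c+s)}.
\end{equation}
If $K$ is large enough, \eqref{split}--\eqref{cost} give $E[\Delta_b(W_s)]\le0$ for every $s\ge0$. Theorem \ref{average} now proves (i).

For (ii), suppose that $\delta_b$ is minimax for normal errors. Put $r_m=\sqrt{(\log m)/m}$, and apply Lemma \ref{necessary} with $\mu^2=p(1+r_m)$ and $t=c(1+K_3r_m)$. For $x>0$, each of the events
\[
\chi^2_j(\mu^2)\ge j+\mu^2+2\sqrt{(j+2\mu^2)x}+2x,\qquad\chi^2_j\le j-2\sqrt{jx}
\]
has probability at most $\exp(-x)$ (Birg\'e, 2001). Taking $x=\log m$ gives $P(W^+>t)\le2/m$ for a suitable $K_3$. For large $m$ the right side of \eqref{nec} is then at least $1/m$, and $t\le2c$. By Stirling's formula the left side is
\[
B\,\frac{1+t}{1+\alpha}\,\frac{\Be(A,C)M^M}{A^AC^C}\exp I(t)\asymp B\sqrt{\frac M{AC}}\exp I(t)\lesssim B\exp I(t).
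\]
Hence $\log(1/B)\le I(t)+\log m+O(1)$. By \eqref{slope}, $I(t)-I(c)\lesssim mr_m=\sqrt{m\log m}$, which proves (ii).
\end{proof}

Suppose that $a$ and $e$ stay bounded as $m\to\infty$. Then $\alpha/c\to1/2$, so Theorem \ref{rate} applies, and
\begin{equation}\label{I0}
I(c)=I_0+O(1),\qquad I_0=\frac N2\log\left(1+\frac pN\right)-\frac p2\log2\asymp m.
\end{equation}
To see this, observe that $I_0$ is the value of $I(t)$ at $A=p/2$, $C=n/2$, $t=2p/n$. The partial derivatives of $I(t)$ in $A$ and $C$ are $\log[\alpha(1+t)/\{t(1+\alpha)\}]$ and $\log\{(1+t)/(1+\alpha)\}$, and both are bounded. Replacing $t=2p/n$ by $c$ changes $\log t$ by $O(1/m)$, and so changes $I$ by $O(1)$, by \eqref{slope}. This proves the formula stated in the Introduction.

We end with the subfamily $a=-b-2$. For it, the prior \eqref{prior} is proportional to
\begin{equation}\label{power}
\|\theta\|^{2B-p}\eta^{e+B},\qquad0<B<p/2.
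\end{equation}
By Section 4 of MS, $\delta_b$ is the generalized Bayes estimator for \eqref{power} under every $f$ with
\begin{equation}\label{moment}
\int_0^\infty t^{N/2+e+B+1}f(t)\,dt<\infty.
\end{equation}
For $0<B<1$ we have $-2<a<-1$, so Theorem \ref{rate} and \eqref{I0} give the following.

\begin{corollary}
Fix $e$. There are $K$ and $m_0$ such that the following hold for $m\ge m_0$ and $0<B<1$.
\begin{enumerate}[(i)]
\item If $B\ge\exp(-I_0+K\sqrt m)$, then $\delta_b$ is both minimax and generalized Bayes for \eqref{power}, under every $f$ with finite variance that satisfies \eqref{moment}.
\item If $B<\exp(-I_0-K\sqrt{m\log m})$, then $\delta_b$ is not minimax even for normal errors.
\end{enumerate}
\end{corollary}

Note: In this setting Theorem 4.1 of MS, which rests on \eqref{oldb}, requires $B\ge3/4+o(1)$. We do not know whether, for given $p$ and $n$, minimaxity for every $f$ extends all the way down to $b_*$. Theorem \ref{rate} shows that it does so to first order in the exponent.

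\begin{thebibliography}{99}
\bibitem{B01} Birg\'e, L. (2001). An alternative point of view on Lepski's method. In \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes Monogr. Ser., \textbf{36}, 113--133.
\bibitem{KM13} Kortbi, O. and Marchand, \'E. (2013). Estimating a multivariate normal mean with a bounded signal to noise ratio under scaled squared error loss. \emph{Sankhy\=a A}, \textbf{75}. arXiv:1204.6054.
\bibitem{K09} Kubokawa, T. (2009). Integral inequality for minimaxity in the Stein problem. \emph{J. Japan Statist. Soc.}, \textbf{39}, 155--175.
\bibitem{KS01} Kubokawa, T. and Srivastava, M.S. (2001). Robust improvement in estimation of a mean matrix in an elliptically contoured distribution. \emph{J. Multivariate Anal.}, \textbf{76}, 138--152.
\bibitem{MP01} Marchand, \'E. and Perron, F. (2001). Improving on the MLE of a bounded normal mean. \emph{Ann. Statist.}, \textbf{29}, 1078--1093.
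\bibitem{M98} Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. \emph{J. Multivariate Anal.}, \textbf{64}, 196--205.
\bibitem{MM23} Maruyama, Y. and Matsuda, T. (2023). Minimaxity under half-Cauchy type priors. arXiv:2308.09339.
\bibitem{MM24} Maruyama, Y. and Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.
\bibitem{MS05} Maruyama, Y. and Strawderman, W.E. (2005). A new class of generalized Bayes minimax ridge regression estimators. \emph{Ann. Statist.}, \textbf{33}, 1753--1770.
\bibitem{MS09} Maruyama, Y. and Strawderman, W.E. (2009). An extended class of minimax generalized Bayes estimators of regression coefficients. \emph{J. Multivariate Anal.}, \textbf{100}, 2155--2166. Results are numbered as in arXiv:0803.1276.
\bibitem{MS20} Maruyama, Y. and Strawderman, W.E. (2020). Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale. \emph{Ann. Statist.}, \textbf{48}, 1052--1071. arXiv:1710.02794.
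\bibitem{MS21} Maruyama, Y. and Strawderman, W.E. (2021). Admissible estimators of a multivariate normal mean vector when the scale is unknown. \emph{Biometrika}, \textbf{108}, 997--1003.
\bibitem{PS12} Polson, N.G. and Scott, J.G. (2012). On the half-Cauchy prior for a global scale parameter. \emph{Bayesian Anal.}, \textbf{7}, 887--902.
\end{thebibliography}

\end{document}
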